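# The Additive Inverse Gaussian Noise Channel: Capacity Bounds Uniform in the Drift, and Exact Capacity at Small Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the additive inverse Gaussian noise (AIGN) channel, in which a single molecule carries information in its release time, subject to a constraint on the mean release time. Its capacity was known asymptotically for large mean delay and for large drift velocity. We identify a signal-to-noise ratio $S$ that determines the capacity to within one bit for every mean delay and every nonnegative drift. Uniformly in the drift, we find the exact order of the correction to $\log S$ as $S\to\infty$, and the leading term of the capacity as $S\to0$. In the joint limit of low drift and large delay, we find the correction together with its constant. For each drift and all sufficiently small delays, we prove that a two-point input is optimal, which gives the capacity exactly. Finally, for positive drift, the optimal input has bounded support precisely below a critical delay, and its support is either finite or has infinitely many connected components.

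## I. Introduction

A device immersed in a flowing fluid can send a message by choosing when to release a molecule. The receiver sees the release time corrupted by a random travel time. Srinivas, Adve and Eckford [1] showed that, for Brownian motion with positive drift, this system is an additive channel with inverse Gaussian (IG) noise. Their Theorem 1 bounds the capacity $C$ under the mean constraint $E[X]\le m$:

$$h_{\mathrm{IG}(m+\mu,\,\lambda(m+\mu)^2/\mu^2)}-h(N)\le C\le\log\big(e(m+\mu)\big)-h(N).\tag{1}$$

Here $N\sim\mathrm{IG}(\mu,\lambda)$ is the travel time. As the drift tends to zero, the left side tends to zero and the right side tends to infinity. The capacity at low velocities was left open in [1].

Related work falls into two groups. The first concerns molecular timing channels. Chang and Moser [2] and Li, Moser and Guo [3] tightened (1). Their bounds give $C=\log(em)-h(N)+o(1)$ when either $m$ or the drift tends to infinity with the other parameters fixed. On numerical evidence, [3] also suggests that the optimal input has both a discrete and a continuous part. Farsad et al. [4] treat zero drift in a different model, with bounded release times and finite molecular lifetimes. We know of no earlier bounds whose gap was shown to be bounded over all parameters, and of no case in which the AIGN capacity was determined exactly.

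The second group supplies our methods. We use the duality upper bound [5], the entropy power argument used for optical intensity channels [6], capacity per unit cost [7], and optimality conditions of the type introduced by Smith [8]. More specific debts are noted where they arise.

With $S=me^{1-h(N)}$, our contributions are as follows.

- For every $m>0$ and every nonnegative drift, $\frac12\log(1+S^2)\le C\le\log(1+S)+1$ (Theorem 1).
- For large $S$, we determine $C-\log S$ up to absolute constant factors, uniformly in the drift. When the drift also tends to zero, we determine it up to a factor $1+o(1)$ (Theorem 2).
- For small $S$, we determine $C$ up to a factor $1+o(1)$, uniformly in the drift (Theorem 3).
- For each drift and all sufficiently small $m$, we find $C$ exactly (Theorem 4). For positive drift and any $m$, the optimal input is never a mixture of finitely many atoms and a nonzero density supported on finitely many intervals (Theorem 5).

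Section II describes the model, and Section III proves the capacity bounds. Section IV studies the optimal input. Section V lists what remains open.

**Notation:** Logarithms are natural, $h$ is differential entropy, and $D(\cdot\|\cdot)$ is relative entropy. We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $x^+=x\vee0$. The letters $c,K$ denote positive constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le KB$.

## II. System and Channel Model

The receiver is at distance $d$, the drift velocity is $v\ge0$, and the Wiener process has variance coefficient $\sigma^2$. Put

$$\mu=\frac dv,\qquad\lambda=\frac{d^2}{\sigma^2},\qquad\kappa=\frac{vd}{\sigma^2},\qquad a=\frac{v^2}{2\sigma^2},\qquad s=\sqrt{\frac{\mu^3}{\lambda}}.$$

A molecule released at time $X\ge0$ arrives at time $Y=X+N$. The noise $N$ is independent of $X$ and has density

$$f(t)=\sqrt{\frac{\lambda}{2\pi t^3}}\exp\Big(\kappa-at-\frac{\lambda}{2t}\Big),\qquad t>0.$$

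For $v>0$, it has mean $\mu$ and standard deviation $s$. We include $v=0$, where $N$ has the Lévy distribution and $\mu=s=\infty$. Let $F$ be the distribution function of $N$, let $\bar F=1-F$, and let $f_x=f(\cdot-x)$. We write $N'$ for an independent copy of $N$.

The noise entropy is [1], [3]

$$h(N)=\tfrac12\log(2\pi es^2)-\tfrac32e^{2\kappa}E_1(2\kappa),\tag{2}$$

where $E_1$ is the exponential integral. At $v=0$ it equals the limiting value $\frac12\big(1+3\gamma_E+\log(16\pi\lambda^2)\big)$, where $\gamma_E$ is Euler's constant [4].

**Definition 1.** For $m>0$, the capacity and the signal-to-noise ratio (SNR) are

$$C=C(m)=\sup_{X\ge0,\ E[X]\le m}I(X;Y),\qquad S=me^{1-h(N)}.$$

Both depend only on $\kappa$ and $m/\lambda$. **In all properties and proofs we choose the time unit so that $\lambda=1$.** Then $\mu=1/\kappa$, $s=\kappa^{-3/2}$ and $a=\kappa^2/2$.

We use the following standard facts [9]. The Laplace transform of $N$ is $\mathcal L(\theta)=\exp(\kappa-\sqrt{\kappa^2+2\theta})$, and $E[1/N]=\kappa+1$. As $\kappa\to\infty$, the variable $(N-\mu)/s$ tends in law to a standard Gaussian, and $E[(\mu/N)^j]=1+O(1/\kappa)$ for each positive integer $j$. Adding drift can only shorten the travel time, so comparison with $v=0$ gives

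$$\bar F(t)\le\sqrt{2/(\pi t)}.\tag{3}$$

Finally, $I(X;Y)=h(Y)-h(N)$, and every density $r$ gives the duality bound [5]

$$I(X;Y)\le E\big[D(f_X\|r)\big]=-E[\log r(Y)]-h(N).\tag{4}$$

## III. Capacity Bounds

### A. Main Result

Two properties of the noise are needed. Both are proved in Appendix A.

**Property 1 (Size of the entropy).** For all $\kappa\ge0$, $e^{h(N)}\asymp(1+\kappa)^{-3/2}$. If $\kappa\le1/16$, then $e^{h(N)}\ge16$. If $\kappa\ge1/16$, then $e^{h(N)}\ge\min\{\mu,(e+\frac12)s\}$.

**Property 2 (Early arrivals).** If $\kappa>0$ and $t\le\mu$, then $E[(t-N)^+]\le sF(t)$.

**Theorem 1.** For all $v\ge0$ and $m>0$,

$$\tfrac12\log(1+S^2)\le C\le\log(1+S)+1.\tag{5}$$

In addition, for all $T>0$, $\gamma>0$ and $\tau\ge3/2$,

$$C\ge\log S+\frac{E[N\wedge T]}{m}-\log E\big[e^{(N\wedge N'\wedge T)/m}\big],\tag{6}$$

$$C\le\gamma m-\log\gamma-h(N)+\gamma E\Big[N\wedge\frac\tau\gamma\Big]+3\sqrt{\frac{2\lambda\gamma}{\pi\tau}}+(2\tau-1)e^{-\tau}.\tag{7}$$

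If $v>0$, then also

$$C\le\log\Big(e\big(m+\min\{\mu,(e+\tfrac12)s\}\big)\Big)-h(N).\tag{8}$$

*Proof:* For the lower bounds, let $X$ be exponential with mean $m$, so that $h(X)-h(N)=\log S$. The entropy power inequality $e^{2h(Y)}\ge e^{2h(X)}+e^{2h(N)}$ gives the left side of (5), as in [6].

For (6), we add a truncation to the exponential-input argument of [2]. We have

$$I(X;Y)=\log S+I(N;Y)\ge\log S+I(N;Y\wedge T).$$

Let $\nu$ be the law of $X\wedge T$, and put $A=N\wedge T$ and $A'=N'\wedge T$. Given $N$, the variable $Y\wedge T$ has density $e^{A/m}1\{y\ge A\}$ with respect to $\nu$. Let $u(y)$ be the expectation of this density. Then

$$I(N;Y\wedge T)=\frac{E[A]}m-\int u\log u\,d\nu\ge\frac{E[A]}m-\log\int u^2\,d\nu,$$

by Jensen's inequality. Since $\nu([t,T])=e^{-t/m}$ for $0\le t\le T$,

$$\int u^2\,d\nu=E\big[e^{(A+A'-A\vee A')/m}\big]=E\big[e^{(A\wedge A')/m}\big].$$

This proves (6).

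For (7), let $\rho(t)=t\wedge\tau+\frac32(\log(t/\tau))^+$ and $r(y)=\gamma e^{-\rho(\gamma y)}/Z$ on $(0,\infty)$. The normalizing constant is $Z=1+(2\tau-1)e^{-\tau}$. Since $\tau\ge3/2$, we have $\rho'\le1$, and hence $\rho(\gamma Y)\le\gamma X+\rho(\gamma N)$. By (3),

$$\frac32E\Big[\Big(\log\frac{\gamma N}\tau\Big)^+\Big]=\frac32\int_{\tau/\gamma}^\infty\frac{\bar F(t)}t\,dt\le3\sqrt{\frac{2\gamma}{\pi\tau}}.$$

Now (7) follows from (4) and $\log Z\le Z-1$.

In (8), the bound with $\mu$ is that of (1). For the other bound we use a reference density with a jump, a device due to McKellips [10]:

$$-\log r(y)=\log(1/\gamma+es)+\gamma(y-\mu)^++\Big(\frac{\mu-y}s-1\Big)1\{y\le\mu\},\qquad y\in\mathbb R.$$

Given $X=x$, the last term has nonpositive mean at $y=Y$, by Property 2 with $t=\mu-x$. Also $E[(Y-\mu)^+]\le m+s/2$. Taking $1/\gamma=m+s/2$ in (4) proves (8).

It remains to prove the right side of (5). If $\kappa\ge1/16$, then (8) and Property 1 give $C\le\log(S+e)$, which suffices.

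If $\kappa\le1/16$, put $B=16/e$ and use (7) with $\tau=3$ and $\gamma=1/(m+B)$. By (3) and $5e^{-3}<1/4$, the last three terms of (7) sum to at most $\sqrt{54\gamma/\pi}+1/4$. Since $54/\pi<48/e=3B$,

$$\sqrt{54\gamma/\pi}\le\sqrt{3B\gamma}\le\tfrac34+B\gamma.$$

Therefore $C\le2+\log(m+B)-h(N)=1+\log(S+16e^{-h(N)})$. Property 1 completes the proof. ∎

Since $1+S^2\ge(1+S)^2/2$, (5) implies

$$\big|C-\log(1+S)-\tfrac13\big|<\log2.$$

It was observed in [1] that no single parameter describes this channel. Up to one bit of capacity, $S$ does.

### B. High SNR and Low Velocities

The bounds (6)–(8) identify the term that follows $\log S$.

**Theorem 2.**

(i) There are absolute positive constants $c_1,c_2,S_0$ such that, for all $v\ge0$ and $S\ge S_0$,

$$c_1\varepsilon\le C-\log S\le c_2\varepsilon,\qquad\varepsilon=\min\Big\{\frac{1+1/\kappa}S,\ \sqrt{\frac{\log S}S}\Big\}.$$

(ii) If $\kappa\to0$ and $m/\lambda\to\infty$, at any relative rates, then

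$$C=\log S+(1+o(1))\frac{E[N\wedge T]}m,\qquad T=\frac m2\log\frac m\lambda.\tag{9}$$

In particular, for $v=0$ and $m/\lambda\to\infty$,

$$C=\log S+(2+o(1))\sqrt{\frac{\lambda\log(m/\lambda)}{\pi m}}.$$

*Proof:* We begin with (ii). Put $M(t)=E[N\wedge t]=\int_0^t\bar F$. For $\kappa\le1$ and $t\ge1$,

$$M(t)\asymp\min\{1/\kappa,\sqrt t\}.\tag{10}$$

The upper estimate follows from $M\le\mu$ and (3). The lower estimate follows from $M(t)\ge\int_0^tyf(y)\,dy$, because $f(y)\ge cy^{-3/2}$ on $[1/2,\kappa^{-2}]$. In particular, $M(T)\to\infty$.

For the lower bound in (9), we use (6) and $\log w\le w-1$:

$$m(C-\log S)\ge M(T)-\int_0^Te^{t/m}\bar F(t)^2\,dt.$$

Fix $b>1$. By (3), $e^{t/m}\bar F(t)\le e^{t/m}/\sqrt t$. The right side is log-convex, so its maximum on $[b,T]$ occurs at an endpoint. The integral is thus at most

$$be^{b/m}+M(T)\max\Big\{\frac{e^{b/m}}{\sqrt b},\ \sqrt{\frac2{\log m}}\Big\}.$$

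Since $b$ is arbitrary and $M(T)\to\infty$, the integral is $o(M(T))$.

For the upper bound, we may pass to a subsequence along which $\kappa^2T$ tends to infinity or is bounded. In the first case,

$$\mu-M(T)\le\frac{E[N^2]}T\le\frac{2\mu}{\kappa^2T}=o(\mu),$$

and (8) gives $C-\log S\le\mu/m$, as required.

In the second case, (10) gives $M(T)/m\ge c\sqrt{(\log m)/m}$. Fix $\delta>0$ and take $\gamma=1/m$ and $\tau=(1+\delta)T/m$ in (7). Concavity of $M$ yields

$$C-\log S\le(1+\delta)\frac{M(T)}m+O\Big(\frac1{\sqrt{m\log m}}\Big)+O\Big(\frac{\log m}{m^{(1+\delta)/2}}\Big).$$

Both error terms are $o(M(T)/m)$. Letting $\delta\downarrow0$ proves (9). For $v=0$, (3) is an asymptotic equality, so $M(T)\sim\sqrt{8T/\pi}$, which gives the last formula.

For (i), it suffices to prove $C-\log S\asymp\varepsilon$ along sequences with $S\to\infty$ and either $\kappa\to0$ or $\inf\kappa>0$. Indeed, a sequence violating the uniform statement would have a subsequence of one of these kinds. If $\kappa\to0$, then $S\asymp m$, and (9) and (10) apply.

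Suppose instead that $\kappa\ge\kappa_0>0$. Then $\varepsilon\asymp1/S\asymp s/m$, and (8) gives the upper bound. For the lower bound, take $T=\mu$ in (6) and put $V=(\mu-N)^+$ and $V'=(\mu-N')^+$. Using $\log w\le w-1$ and $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we obtain

$$C-\log S\ge-\frac{E[V]}m-\log E\big[e^{-(V\vee V')/m}\big]\ge\frac{E|V-V'|}{2m}-\frac{s^2}{m^2}.$$

With the Gaussian limit at $\kappa=\infty$, the law of $V/s$ is nondegenerate and weakly continuous on the compact set $\kappa\in[\kappa_0,\infty]$. Hence $E|V-V'|/s$ is positive and lower semicontinuous there, and so it is bounded away from zero. This proves (i). ∎

### C. Low SNR

Let $\Delta(x)=D(f_x\|f)$. By [7], the capacity per unit delay is

$$\Gamma=\sup_{x>0}\frac{\Delta(x)}x.$$

With $\lambda=1$, we have $\Delta(x)=E[\Lambda_x]$, where

$$\Lambda_x=\log\frac{f(N)}{f(N+x)}=ax+\frac32\log\Big(1+\frac xN\Big)-\frac x{2N(N+x)}.\tag{11}$$

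The following property is also proved in Appendix A.

**Property 3 (A unique best delay).** The function $\Delta(x)/x$ tends to $0$ as $x\to0$ and to $a$ as $x\to\infty$, uniformly for bounded $\kappa$. It has a unique maximizer $x_*$, at which its second derivative is negative, and $\Gamma>a$. The point $x_*$ is continuous in $\kappa$. The function $\Delta$ and its derivatives in $x$ are jointly continuous in $(x,\kappa)$.

We use on-off inputs, which equal $z$ with probability $p=m/z$ and equal $0$ otherwise. The output density is $Q=(1-p)f+pf_z$. The likelihood ratio $L_z=f_z/f$ vanishes for $y\le z$, and

$$L_z(y)=e^{az}\Big(\frac y{y-z}\Big)^{3/2}\exp\Big(\frac1{2y}-\frac1{2(y-z)}\Big),\qquad y>z.$$

If $\kappa$ is bounded and $z$ lies in a compact subset of $(0,\infty)$, then $L_z(y)$ and each of its partial derivatives in $y$ and $z$ are bounded. Put $\chi(z)=E[(L_z(N)-1)^2]$. In this range, Taylor's theorem gives, uniformly,

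$$I(X;Y)=p\Delta(z)-D(Q\|f)=m\frac{\Delta(z)}z-\frac{\chi(z)}{2z^2}m^2+O(m^3).\tag{12}$$

**Theorem 3.** As $S\to0$, uniformly over all $v\ge0$,

$$C=(1+o(1))\,\frac{2\Gamma m}{1+\sqrt{1+2\kappa/\log(1/S)}}.$$

*Proof:* Put $\ell=\log(1/S)$. By passing to subsequences, we may assume that $\kappa$ is bounded or tends to infinity.

If $\kappa$ is bounded, then $m\to0$ and the denominator tends to $2$. Taking $r=f$ in (4) gives $C\le\Gamma m$. Taking $z=x_*$ in (12) gives $C\ge\Gamma m-O(m^2)$. Since $\Gamma$ is bounded away from zero, this case is proved.

Now let $\kappa\to\infty$, so that $S\asymp m/s$. Put $\Lambda_x^\circ=ax^2/(\mu+x)$. From (11),

$$\Lambda_x-\Lambda_x^\circ=\frac32\log\Big(1+\frac xN\Big)+\frac x{2\mu(\mu+x)}\Big(1-\frac{\mu(\mu+x)}{N(N+x)}\Big).$$

The last fraction lies between $\mu/N$ and $(\mu/N)^2$. By the moment estimates of Section II and the Cauchy–Schwarz inequality, $E|1-(\mu/N)^2|=O(\kappa^{-1/2})$. Hence, for all $x\ge0$,

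$$E|\Lambda_x-\Lambda_x^\circ|\le\tfrac32(\kappa+1)x+K\kappa^{3/2}x\le Kx/s.\tag{13}$$

Since $\Lambda_x^\circ/x$ increases to $a$, this gives $|\Gamma-a|\le K/s=o(a)$.

Define $z$ by $\Lambda_z^\circ=\ell$, and set

$$G=\frac\ell z=\frac{2a}{1+\sqrt{1+2\kappa/\ell}}.$$

We must show that $C\sim Gm$. Note that $Gs\asymp\sqrt{\kappa\wedge\ell}\to\infty$. Consequently $1/s$ and $1/z$ are $o(G)$, while $S=o(Gm)$ and $z/s\to\infty$.

For the upper bound, take $r=(1-S)f+Sr_0$, where $r_0(y)=e^{-|y-\mu|/s}/(2s)$. If $x\le z$, then $r\ge(1-S)f$ and (13) give

$$D(f_x\|r)\le\Delta(x)+2S\le(G+K/s)x+2S.$$

If $x>z$, then $r\ge Sr_0$ and Property 1 give

$$D(f_x\|r)\le\ell+K+x/s\le(G+K/z+1/s)x.$$

By (4), $C\le(1+o(1))Gm$.

For the lower bound, use the on-off input at $z$. Eventually $p=m/z\le S=e^{-\ell}$. Therefore

$$I(X;Y)\ge pD(f_z\|Q)\ge-pE\big[\log(e^{-\Lambda_z}+e^{-\ell})\big]\ge p\big(E[\Lambda_z\wedge\ell]-\log2\big).$$

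By (13), this is at least $p(\ell-Kz/s-\log2)=(1-o(1))Gm$. ∎

When $\kappa/\log(1/S)\to\infty$, the formula becomes $(m/s)\sqrt{\frac12\log(1/S)}$. This agrees with the low-SNR capacity of the Gaussian optical intensity channel found by L. Li [11].

## IV. Transmitter Design

### A. Exact Capacity at Small Delay

On-off signaling is known to be optimal at low power in some other channels, such as the Rayleigh fading channel [12]. Property 3 lets us prove the same for the AIGN channel.

**Theorem 4.** For every $\kappa_1<\infty$ there is $\delta>0$ such that, whenever $0\le\kappa\le\kappa_1$ and $0<m\le\delta\lambda$,

$$C=\max_{z>m}\ h\Big(\Big(1-\frac mz\Big)f+\frac mzf_z\Big)-h(N).\tag{14}$$

The maximum is attained at a point $z=x_*+O(m)$, and

$$C=\Gamma m-\frac{\chi(x_*)}{2x_*^2}m^2+O\big((m/\lambda)^3\big).$$

The implied constants depend only on $\kappa_1$.

*Proof:* All estimates below are uniform in $\kappa\in[0,\kappa_1]$. By Property 3 and compactness, there are $\eta,c>0$ such that $J=[x_*-\eta,x_*+\eta]$ stays in a compact subset of $(0,\infty)$ and

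$$(\Delta(x)/x)''\le-c\ \text{ on }J,\qquad\Delta(x)/x\le\Gamma-c\ \text{ outside the interior of }J.$$

For $z\in J$ and small $m$, consider the on-off input at $z$. Put $\omega=\log(Q/f)=\log(1-p+pL_z)$. The bounds on $L_z$ show that $\omega'$ and $\omega''$ are uniformly $O(m)$. Let

$$i_z(x)=D(f_x\|Q)=\Delta(x)-E[\omega(x+N)],$$

$$\Psi_z(x)=\frac{i_z(x)-i_z(0)}x=\frac{\Delta(x)}x-\frac{E[\omega(x+N)-\omega(N)]}x.$$

The last term is $O(m)$ uniformly in $x>0$, and its first two derivatives are $O(m)$ on $J$. For small $m$, the function $\Psi_z$ is thus strictly concave on $J$ and attains its supremum over $(0,\infty)$ only in the interior of $J$. Its maximizer $\hat x(z)$ is unique, depends continuously on $z$, and satisfies $\hat x(z)=x_*+O(m)$.

The continuous map $\hat x:J\to J$ has a fixed point $z$. For this $z$, put $\gamma=\Psi_z(z)=\Gamma+O(m)>0$. Then

$$i_z(x)\le i_z(0)+\gamma x\qquad\text{for all }x\ge0,$$

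with equality at $0$ and $z$. By (4) with $r=Q$, every admissible input has $I(X;Y)\le i_z(0)+\gamma m$. The on-off input at $z$ attains this value, which proves (14).

Finally, $\Delta(z)/z=\Gamma+O(m^2)$ and $\chi(z)/z^2=\chi(x_*)/x_*^2+O(m)$. The expansion follows from (12). ∎

### B. Support of the Optimal Input

In this subsection $v>0$. Appendix B establishes the following optimality conditions.

**Property 4 (Optimality conditions).** For each $m>0$ there is a unique optimal input law $P$, and $0\in\operatorname{supp}P$. The function $C(m)$ is strictly concave and continuously differentiable. Let $q$ be the optimal output density and $\gamma=C'(m)$. Then

$$g(x)=C+\gamma(x-m)-D(f_x\|q)$$

is nonnegative on $[0,\infty)$ and vanishes on $\operatorname{supp}P\setminus\{0\}$.

Part (i) of the next theorem compares the cost with the decay of the noise density, following Fahs and Abou-Faycal [13]. Here the two have the same order, so the outcome depends on $m$. A related transition has been found for the first arrival position channel [14].

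**Theorem 5.** Let $v>0$.

(i) There is a unique $m_c\in(0,\infty)$ with $C'(m_c)=v^2/(2\sigma^2)$. The support of $P$ is bounded if and only if $m<m_c$. As $\kappa\to0$, $m_c\sim2\sigma^2/v^2$.

(ii) For every $m>0$, the support of $P$ is either a finite set or has infinitely many connected components. For $m\ge m_c$, the latter holds.

*Proof:* (i) Theorem 4 and Property 3 give $C'(0+)=\Gamma>a$. Concavity and (5) give $C'(\infty)=0$. Thus $m_c$ exists and is unique.

Since $P([0,1])>0$,

$$q(y)\ge cy^{-3/2}e^{-ay},\qquad y\ge2.\tag{15}$$

It follows that $D(f_x\|q)\le ax+\frac32\log x+O(1)$ as $x\to\infty$. If $\gamma>a$, then $g(x)\to\infty$, and the support is bounded.

Conversely, a bounded support gives $q(y)\le Ky^{-3/2}e^{-ay}$ for large $y$. Then $D(f_x\|q)\ge ax+\frac32\log x-O(1)$, and $g\ge0$ forces $\gamma>a$.

By Theorem 2, for each fixed $t>0$ we have $C(tm)-C(m)\to\log t$ as $S\to\infty$, uniformly in $\kappa$. Concavity then gives $mC'(m)\to1$ uniformly. Applying this at $m=(1\pm\eta)/a$, for arbitrary $\eta\in(0,1)$, shows that $am_c\to1$ as $\kappa\to0$.

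(ii) Suppose the support is infinite but has finitely many components. It then contains an interval $[b,b']$ with $b<b'$, where either $b=0$ or $P([b-\eta,b))=0$ for some $\eta\in(0,b)$. We show that $q$ continues analytically from $(b,b')$ across $b$, and that this is impossible.

Put $\Phi(y)=\log q(y)+\gamma y+C+h(N)-\gamma(m+\mu)$, so that $g(x)=E[\Phi(x+N)]$. The function $\Phi$ is continuous on $(0,\infty)$ and grows at most linearly at infinity, by (15). For $x,z>0$, define

$$k_z(t)=\frac z{\sqrt{2\pi t^3}}\,e^{-z^2/(2t)-at},\qquad W(x,z)=\int_x^\infty k_z(y-x)\Phi(y)\,dy.$$

The kernel $k_z$ has Laplace transform $e^{-z\sqrt{\kappa^2+2\theta}}$. Hence $f=e^\kappa k_1$ and $k_1*k_1=k_2$. It is an approximate identity, so $W(x,z)\to\Phi(x)$ as $z\downarrow0$.

The function $W$ is smooth, and it is real-analytic in $z>0$. Differentiation under the integral gives

$$\partial_z^2W=2(a-\partial_x)W.$$

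For $x\in(b,b')$ we have $W(x,1)=e^{-\kappa}g(x)=0$. Iterating the differential equation shows that all even $z$-derivatives vanish at $(x,1)$. By analyticity, $W(x,1-u)=-W(x,1+u)$ for $0\le u<1$. Letting $u\uparrow1$ and using $k_2=k_1*k_1$, we find

$$\Phi(x)=-W(x,2)=-e^{-2\kappa}\int_{b'}^\infty f(y-x)g(y)\,dy,\qquad b<x<b'.$$

The right side is holomorphic for $\operatorname{Re}x<b'$. Thus $q$ agrees on $(b,b')$ with a positive real-analytic function on $(-\infty,b')$. If $b=0$, this contradicts $q(0+)=0$.

If $b>0$, write $q=q_0+q_1$, where

$$q_0(y)=\int_{[0,b-\eta)}f(y-x)\,dP(x),\qquad q_1(y)=\int_{[b,\infty)}f(y-x)\,dP(x).$$

The function $q_0$ is analytic near $b$. Therefore $q_1$ agrees, just to the right of $b$, with a function analytic near $b$. But $q_1$ is smooth on $\mathbb R$ and vanishes for $y\le b$, so all its derivatives vanish at $b$. It must then vanish just to the right of $b$. This contradicts $b\in\operatorname{supp}P$.

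The last assertion follows from (i), since an unbounded set is not finite. ∎

## V. Discussion and Conclusions

Under a mean constraint, the capacity is now known to within one bit for all parameters. It is also known asymptotically at both ends of the SNR range, uniformly in the drift, and exactly for small delays. Several questions remain.

*Discrete versus mixed inputs:* Under the mean constraint alone, the mixed form suggested by the computations in [3] fails for small $m$, by Theorem 4 and uniqueness. By Theorem 5, it cannot hold with finitely many atoms and intervals for any $m$. We have not excluded a continuous part accompanied by infinitely many other components. Nor have we proved that the support is finite for every $m<m_c$.

*Range of on-off signaling:* The threshold in Theorem 4 comes from a compactness argument. We do not know the largest delay for which two release times suffice.

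*Constants:* The gap in (5) has not been optimized. At fixed positive drift, Theorem 2 shows that $C-\log S$ has order exactly $1/m$, but it does not give the coefficient.

## Appendix A: Properties of the Noise Distribution

*Proof of Property 1:* Put $z=2\kappa$ and

$$\beta(z)=e^zE_1(z)=\int_0^\infty\frac{e^{-t}}{z+t}\,dt.$$

Then $z\beta(z)$ is increasing and at most $1$, and $\beta'=\beta-1/z$. By (2), $dh(N)/dz=-\frac32\beta(z)<0$. The entropy is finite at $\kappa=0$, and $e^{h(N)}\sim\sqrt{2\pi e}\,s$ as $\kappa\to\infty$. This gives the first assertion.

For $\kappa\ge4$,

$$e^{h(N)}\ge\sqrt{2\pi e}\,e^{-3/16}s>3.4s>(e+\tfrac12)s.$$

The derivative of $h(N)-\log\mu$ with respect to $z$ is $(1-\frac32z\beta(z))/z$. It changes sign only from positive to negative. To prove $e^{h(N)}\ge\mu$ for $\kappa\in[1/16,4]$, it is therefore enough to check the endpoints.

At $\kappa=4$, we have $e^{h(N)}/\mu>1.7$. At $\kappa=1/16$, the inequality $E_1(z)\le-\gamma_E-\log z+z$ gives $\beta(1/8)<1.85$. Hence

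$$e^{h(N)}/\mu>4\sqrt{2\pi e}\,e^{-2.775}>1.$$

In particular, $e^{h(N)}\ge16$ at $\kappa=1/16$. Monotonicity extends this to smaller $\kappa$. ∎

*Proof of Property 2:* Only $t>0$ needs proof. Differentiating $\log f$ shows that $f$ is log-concave on $(0,2/3]$ and decreasing on $[1/3,\infty)$. So $F$ is log-concave on the first interval and concave on the second. The intervals overlap, so $F$ is log-concave on $(0,\infty)$. Consequently,

$$\frac{E[(t-N)^+]}{F(t)}=\int_0^\infty\frac{F(t-u)}{F(t)}\,du$$

is nondecreasing in $t$. At $t=\mu$, the numerator is $\frac12E|N-\mu|\le s/2$. The denominator is at least $1/2$, because the unstopped Brownian path lies beyond the receiver at time $\mu$ with probability $1/2$. ∎

*Proof of Property 3:* Each negative moment of $N$ is bounded when $\kappa$ is bounded. We may therefore differentiate (11) under the expectation, and $\Delta$ and its derivatives are jointly continuous for $x,\kappa\ge0$. We have $\Delta(0)=0$, $\Delta'(0)=-\int f'=0$, and $\Delta''(0)=\int(f')^2/f>0$. This gives the limit at $0$. The limit at infinity follows from

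$$|\Delta(x)-ax|\le\tfrac32\log\big(1+(\kappa+1)x\big)+\tfrac12(\kappa+1).$$

Next,

$$\Delta''(x)=E\Big[\frac1{(N+x)^3}-\frac3{2(N+x)^2}\Big]=\frac12\int_0^\infty\theta(\theta-3)e^{-\theta x}\mathcal L(\theta)\,d\theta.$$

It follows that

$$\big(e^{3x}\Delta''(x)\big)'=-\frac12\int_0^\infty\theta(\theta-3)^2e^{-(\theta-3)x}\mathcal L(\theta)\,d\theta<0.$$

Thus $\Delta''$ is initially positive and changes sign at most once.

Put $H(x)=x\Delta'(x)-\Delta(x)$, so that $H(0)=0$ and $H'=x\Delta''$. From (11), $H(x)=-\frac32E[\log(1+x/N)]+O(1)\to-\infty$. Hence $H$ first increases and then decreases, and it has exactly one positive zero $x_*$, at which $H'(x_*)<0$. This simple zero depends continuously on $\kappa$.

Since $(\Delta(x)/x)'=H(x)/x^2$, the point $x_*$ is the unique maximizer, and the second derivative there is negative. Beyond $x_*$, the ratio decreases strictly to $a$, so $\Gamma>a$. ∎

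## Appendix B: Optimality Conditions

We prove Property 4 by the method of [8].

The input laws with mean at most $m$ form a weakly compact set. With $r(y)=(1+y)^{-2}$,

$$h(Y)=2E[\log(1+Y)]-D(q\|r).$$

The first term is weakly continuous in the input, because $E[Y]\le m+\mu$ gives uniform integrability. Relative entropy is lower semicontinuous, so an optimal input exists. Entropy is strictly concave in $q$, and $q$ determines the input through its Laplace transform. The optimal input is therefore unique.

The function $C$ is concave, nondecreasing and unbounded, so it is strictly increasing. Thus the optimal input has mean exactly $m$. Different values of $m$ have different optimal outputs, which makes $C$ strictly concave.

Let $\gamma$ be any supergradient of $C$ at $m$. Then $P$ maximizes $I(X;Y)-\gamma E[X]$ over all inputs of finite mean. Let $q_t$ be the output density of $(1-t)P+t\delta_x$. The mutual information of this input is

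$$(1-t)\int D(f_u\|q_t)\,dP(u)+tD(f_x\|q_t)\ge(1-t)C+tD(f_x\|q_t),$$

by (4). Hence $D(f_x\|q_t)\le C+\gamma(x-m)$. Letting $t\downarrow0$, lower semicontinuity gives $g(x)\ge0$.

In particular, $D(f\|q)<\infty$, which forces $0\in\operatorname{supp}P$. So $q$ is positive, continuous and bounded on $(0,\infty)$, and it satisfies (15). Dominated convergence shows that $g$ is continuous on $(0,\infty)$. Since $g\ge0$ and $\int g\,dP=0$, it vanishes $P$-almost everywhere, and hence on $\operatorname{supp}P\setminus\{0\}$.

If $\gamma'\ne\gamma$ were another supergradient, then $(\gamma-\gamma')(x-m)=0$ for $P$-almost every $x$. The input would be deterministic, contradicting $C>0$. Thus $C$ is differentiable, and its derivative is continuous by concavity. ∎
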